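\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\bi}{{\bm{i}}}
\newcommand{\be}{{\bm{e}}}
\newcommand{\bX}{{\bm{X}}}
\newcommand{\bY}{{\bm{Y}}}
\newcommand{\bZ}{{\bm{Z}}}
\newcommand{\bW}{{\bm{W}}}
\newcommand{\bS}{{\bm{S}}}
\newcommand{\bL}{{\bm{L}}}
\newcommand{\bH}{{\bm{H}}}
\newcommand{\bM}{{\bm{M}}}
\newcommand{\cell}{\langle\bi\rangle}
\newcommand{\ns}[1]{\| #1 \|_{(s)}}

\begin{document}

\title[A short proof for high-dimensional exchangeable arrays]{A short proof of the central limit and bootstrap theorems for high-dimensional exchangeable arrays}
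\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the high-dimensional central limit theorems and multiplier bootstrap theorems of Chiang, Kato and Sasaki for separately and jointly exchangeable arrays. The proof reveals the sampled units one at a time and applies an elementary martingale inequality twice. The first application bounds the error with which row averages estimate their conditional means. The second shows that this same error controls the remainder of the H\'ajek projection. No Hoeffding decomposition, symmetrization, chaos inequality or decoupling is needed, and one argument covers both kinds of array with any number of indices. All four theorems are recovered at full strength, and their dependence on the largest cluster size is removed.
\end{abstract}

\maketitle

\section{Introduction}

In multiway clustered data and in network data, each observation is attached to several units, such as a market and a product, or two trading countries. Observations that share a unit are dependent. Separately and jointly exchangeable arrays are the standard models for the two situations.

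\citet{CKS}, henceforth CKS, proved that the sample mean of such an array satisfies a central limit theorem (CLT) over the rectangles, with an error that depends only logarithmically on the dimension. They also proved that a multiplier bootstrap estimates the approximating Gaussian law. The H\'ajek projection of the mean is a sum of independent vectors, for which such results were already known. The difficulty is to show that, in the maximum norm, the mean is close to its projection and the summands of the projection can be estimated.

CKS do this by expanding the mean into degenerate components of every order and bounding each component. For separately exchangeable arrays they use a recursively defined Hoeffding decomposition, an induction to verify degeneracy, repeated symmetrization, and moment bounds for Rademacher chaos. For jointly exchangeable arrays they need a second and longer argument, which rests on a maximal inequality for $U$-processes and on decoupling for $U$-statistics with index-dependent kernels.

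This paper replaces both arguments by one observation. Let $\bS$ be the sample mean, let $\bS_v$ be the part of it that involves the unit $v$, and let $\bL_v$ be the conditional mean of $\bS_v$ given the latent variable of $v$. Reveal the units one at a time, and let $\Delta_v$ be the resulting martingale difference operator. Then
\[
\bS-\sum_v \bL_v=\sum_v \Delta_v(\bS_v-\bL_v).
\]
The left side is the remainder in the CLT, and the vectors $\bS_v-\bL_v$ on the right are the estimation errors in the bootstrap. Each of these is again the final value of a martingale, whose increments involve only the observations that contain two given units. Those observations are so few that the triangle inequality bounds the increments well enough.

The dependence in the array is thus handled entirely by Lemma \ref{lem:dec}, Lemma \ref{lem:mart} and Proposition \ref{prop:max}. These are proved from first principles in about a page (Appendix \ref{app:max}). The only results we quote are the CLT for independent vectors, two inequalities for Gaussian vectors, and Bernstein's inequality for bounded scalars. None of them concerns arrays, and the first three are quoted by CKS as well. Bernstein's inequality takes the place of the further maximal and Fuk--Nagaev-type inequalities in their bootstrap proof.

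\subsection{Relation to the literature}

The theorems and the bootstrap procedures are those of CKS, who credit the dyadic case of the bootstrap to \citet{DDG}. We keep the outer plan of their proof: linearization and anti-concentration for the CLT, and covariance estimation and Gaussian comparison for the bootstrap. The tools for these outer steps come from \citet{CCK17} and \citet{CCKK}.

The later maximal inequalities of \citet{Chiang25} and \citet{ChenChiang} for separately exchangeable arrays build on the Hoeffding decomposition of CKS. For $U$-statistics, \citet{SCK} and \citet{RS} bound the H\'ajek remainder with explicit dependence on the order. The latter paper simplifies the decoupling step, but both retain the Hoeffding decomposition, symmetrization and chaos inequalities. Closest to us in technique are \citet{Giraudo} and \citet{IK}, who use inequalities for vector-valued martingales to study $U$-statistics, and \citet{Imai}, who extends the approach of Imai and Koike to two-sample statistics and two-way arrays. Those papers work with degenerate components, and they cover degenerate regimes that we do not consider.

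Our ingredients are classical. Revealing units one at a time is the vertex exposure martingale of \citet{SS}. Martingale bounds for the remainder of a scalar $U$-statistic appear in \citet{CJ}. Applying a first-order inequality twice is the idea behind the iterated forms of the inequality of \citet{ES}; see \citet{Houdre} and \citet{BGS}. Lemma \ref{lem:mart} is a known consequence of the smoothness of $\ell_r$; see \citet{Pisier}, \citet{Rio}, \citet{DM} and \citet[Proposition 4.3]{HNTW}. Taking $r$ of order $\log p$ is Nemirovski's device; see \citet{DGVW}. Our contribution is to combine these ideas so that the theorems of CKS follow without any analysis of degenerate components.

\subsection{Notations and organization}

We write $[m]=\{1,\dots,m\}$ and $[0]=\varnothing$. Throughout, $p\ge2$, superscripts denote coordinates, and $\|\cdot\|_r$ is the $\ell_r$-norm on $\R^p$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute value of an entry. For a random vector $\bZ$ and a random variable $X$, put
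\[
\ns{\bZ}=(\E\|\bZ\|_\infty^s)^{1/s},\qquad \|X\|_{\psi_1}=\inf\{c>0:\E e^{|X|/c}\le2\}.
\]
The class of rectangles $\prod_{j}[a_j,b_j]$ with $-\infty\le a_j\le b_j\le\infty$ is $\calR$, and
\[
\rho(\bZ,\bZ')=\sup_{R\in\calR}|\Prob(\bZ\in R)-\Prob(\bZ'\in R)|.
\]
We write $\gamma_\Sigma$ for $N(\bm0,\Sigma)$ and $\Prob_{|\bX}$ for probability given the data.

Sections \ref{sec:sep} and \ref{sec:joint} state the results for the two kinds of array, and Section \ref{sec:sum} concludes. Theorems \ref{thm:clt}--\ref{thm:mbJ} are numbered as in CKS. The proofs are in Appendices \ref{app:max} and \ref{app:proofs}, and the quoted results are stated in Appendix \ref{app:tools}.

\section{Separately exchangeable arrays}\label{sec:sep}

An array $(\bX_\bi)_{\bi\in\N^K}$ in $\R^p$ is \emph{separately exchangeable} if its law is unchanged when each of the $K$ indices is permuted by its own permutation. The Aldous--Hoover--Kallenberg representation \citep[Chapter 7]{Kallenberg} expresses such an array through latent variables. After conditioning on the one shared by all entries, it reads
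\begin{equation}\label{eq:sep}
\bX_\bi=\mathfrak g\big((U_{(i_1e_1,\dots,i_Ke_K)})_{\be\in\{0,1\}^K\setminus\{\bm0\}}\big),
\end{equation}
where $\mathfrak g$ is measurable and the $U$'s are i.i.d.\ uniform on $[0,1]$. As in CKS, the model is \eqref{eq:sep} with $\E\bX_\bi=\bm0$. The observed cells form the set $I=[N_1]\times\dots\times[N_K]$, and
\[
n=\min_kN_k,\qquad \bS=\frac1{|I|}\sum_{\bi\in I}\bX_\bi .
\]

A \emph{unit} is a pair $(k,i)$ with $i\in[N_k]$. The cell $\bi$ contains the $K$ units $\cell=\{(k,i_k):k\in[K]\}$. We relabel $U_{(i_1e_1,\dots,i_Ke_K)}$ as $U_J$, where $J=\{(k,i_k):e_k=1\}$. Then
\begin{equation}\label{eq:local}
\text{the $U_J$ are independent, and $\bX_\bi$ is a centered function of $(U_J)_{\varnothing\ne J\subset\cell}$.}
\end{equation}
Number the units $1,\dots,m$ in any order. For a set $A$ of units, define
\[
\bS_A=\frac1{|I|}\sum_{\bi\in I:\,A\subset\cell}\bX_\bi,\qquad d_A=\frac{|\{\bi\in I:A\subset\cell\}|}{|I|},
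\]
and
\[
\E_A=\E[\,\cdot\mid (U_J)_{J\subset A}],\qquad \Delta_u^A=\E_{A\cup[u]}-\E_{A\cup[u-1]},\qquad \Delta_u=\Delta_u^\varnothing .
\]
We abbreviate the index $\{v\}$ to $v$ and $\{u,v\}$ to $uv$. The H\'ajek projection of $\bS$ is
\[
\bL=\sum_v\bL_v,\qquad \bL_v=\E_v\bS_v .
\]
For $v=(k,i)$ we have $\bL_v=\bW_v/N_k$, where $\bW_v=\E[\bX_\bi\mid U_v]$ for any cell $\bi$ that contains $v$.

\begin{lemma}[Martingale decomposition]\label{lem:dec}
Under \eqref{eq:local}, for every set $A$ of units,
\begin{equation}\label{eq:dec1}
\bS_A-\E_A\bS_A=\sum_{u\notin A}\Delta_u^A\bS_{A\cup\{u\}}.
\end{equation}
Moreover,
\begin{equation}\label{eq:dec2}
\bS-\bL=\sum_v\Delta_v(\bS_v-\bL_v).
\end{equation}
\end{lemma}

\subsection{High-dimensional CLT for separately exchangeable arrays}

Let $D\ge1$ and $\underline\sigma>0$. All bounds are nonasymptotic, so $D$ may depend on $p$ and on the cluster sizes. The entries, which are identically distributed, are assumed to satisfy one of
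\begin{align}
&\max_{j}\|X_\bi^j\|_{\psi_1}\le D,\label{eq:exp}\\
&\E\|\bX_\bi\|_\infty^q\le D^q\quad\text{for some }q\in(4,\infty).\label{eq:poly}
\end{align}
In addition, for all units $v$ and coordinates $j$, we assume
\begin{equation}\label{eq:mom}
\E|W_v^j|^2\ge\underline\sigma^2,\qquad \E|W_v^j|^3\le D,\qquad \E|W_v^j|^4\le D^2 .
\end{equation}
Let $\Sigma=\sum_{k=1}^K(n/N_k)\,\E[\bW_{(k,1)}\bW_{(k,1)}^T]$, and define
\[
\delta(n)=\begin{cases}
\Big(\dfrac{D^2\log^7(pn)}{n}\Big)^{1/6}&\text{under \eqref{eq:exp}},\\[2ex]
\Big(\dfrac{D^2\log^7(pn)}{n}\Big)^{1/6}+\Big(\dfrac{D^2\log^3(pn)}{n^{1-2/q}}\Big)^{1/3}&\text{under \eqref{eq:poly}}.
\end{cases}
\]

\begin{theorem}[CLT under separate exchangeability]\label{thm:clt}
Assume \eqref{eq:mom} and one of \eqref{eq:exp} and \eqref{eq:poly}. Then
\[
\sup_{R\in\calR}|\Prob(\sqrt n\bS\in R)-\gamma_\Sigma(R)|\le C\delta(n),
\]
where $C$ depends only on $\underline\sigma$, $K$ and, under \eqref{eq:poly}, on $q$.
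\end{theorem}

\subsection{Multiplier bootstrap for separately exchangeable arrays}

Attach to the units i.i.d.\ $N(0,1)$ multipliers $\xi_v$, independent of the data. Let $\overline{\bX}_{k,i}$ be the average of the observations whose $k$-th index is $i$. The bootstrap statistic of CKS is
\[
\bS^{MB}=\sum_{k=1}^K\frac1{N_k}\sum_{i=1}^{N_k}\xi_{(k,i)}(\overline{\bX}_{k,i}-\bS)=\sum_v\xi_v(\bS_v-d_v\bS).
\]
Put $\overline\sigma^2=\max_{v,j}\E|W_v^j|^2$.

\begin{theorem}[Bootstrap under separate exchangeability]\label{thm:mb}
Assume \eqref{eq:mom} and, for some constant $C_1$, one of the following.
\begin{enumerate}
\item[(i)] Condition \eqref{eq:exp} holds, $\zeta\in(0,1)$, $\nu\in(1/\zeta,\infty)$, and
\[
\frac{\overline\sigma^2D^2\log^7p}{n}\le C_1n^{-\zeta}.
\]
\item[(ii)] Condition \eqref{eq:poly} holds, $\zeta\in(2/q,1)$, $\nu=q/2$, and
\[
\max\Big\{\frac{\overline\sigma^2D^2\log^5p}{n},\ \Big(\frac{D^2\log^3p}{n^{1-4/q}}\Big)^2\Big\}\le C_1n^{-\zeta}.
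\]
\end{enumerate}
Then, with probability at least $1-C/n$,
\[
\sup_{R\in\calR}|\Prob_{|\bX}(\sqrt n\bS^{MB}\in R)-\gamma_\Sigma(R)|\le Cn^{-(\zeta-1/\nu)/4},
\]
where $C$ depends only on $\nu$, $\underline\sigma$, $K$ and $C_1$.
\end{theorem}

\begin{remark}[Comparison with CKS]\label{rem:cks}
Let $\overline N=\max_kN_k$. Theorem 1 of CKS has $\log(p\overline N)$ where $\delta(n)$ has $\log(pn)$. Their Theorem 2 also requires $D^2(\log^2n)\log^5(p\overline N)/n\le C_1n^{-\zeta}$ in Case (i), and it has $\log^5(pn)$ in place of $\log^5p$ in Case (ii). The statements are otherwise the same, so ours imply theirs.
\end{remark}

\section{Jointly exchangeable arrays}\label{sec:joint}

Now let $\bi$ range over $K$-tuples of distinct positive integers. The array is \emph{jointly exchangeable} if its law is unchanged when one permutation is applied to all the indices. The model, again as in CKS, is
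\begin{equation}\label{eq:joint}
\bX_\bi=\mathfrak g\big((U_{\{i_k:\,e_k=1\}})_{\be\in\{0,1\}^K\setminus\{\bm0\}}\big),\qquad \E\bX_\bi=\bm0,
\end{equation}
with i.i.d.\ uniform $U$'s. The set $I$ of observed cells consists of the $K$-tuples of distinct elements of $[n]$, where $n\ge K$.

Here the units are $1,\dots,n$, and $\cell=\{i_1,\dots,i_K\}$. Property \eqref{eq:local} holds, so we define $\bS$, $\bS_A$, $d_A$, $\E_A$, $\Delta_u^A$, $\bL_v$ and $\bL$ as before, and Lemma \ref{lem:dec} applies. A unit occupies any given position in a fraction $1/n$ of the cells. Hence
\[
\bL_v=\frac{\bW_v}{n},\qquad\text{where}\quad \bW_v=\sum_{k=1}^Kh_k(U_v),\quad h_k(x)=\E[\bX_{(1,\dots,K)}\mid U_k=x].
\]
In this section Condition \eqref{eq:mom} and $\overline\sigma$ refer to these $\bW_v$, and $\Sigma=\E[\bW_1\bW_1^T]$.

\subsection{High-dimensional CLT for jointly exchangeable arrays}

\begin{theorem}[CLT under joint exchangeability]\label{thm:cltJ}
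In model \eqref{eq:joint}, assume \eqref{eq:mom} and one of \eqref{eq:exp} and \eqref{eq:poly}. Then
\[
\sup_{R\in\calR}|\Prob(\sqrt n\bS\in R)-\gamma_\Sigma(R)|\le C\delta(n),
\]
where $C$ depends only on $\underline\sigma$, $K$ and, under \eqref{eq:poly}, on $q$.
\end{theorem}

\subsection{Multiplier bootstrap for jointly exchangeable arrays}

CKS estimate $\bW_v$ by $\hat{\bW}_v=n\bS_v$. Since $d_v=K/n$, their bootstrap statistic takes the same form as before:
\[
\bS^{MB}=\frac1n\sum_{v=1}^n\xi_v(\hat{\bW}_v-K\bS)=\sum_v\xi_v(\bS_v-d_v\bS).
\]

\begin{theorem}[Bootstrap under joint exchangeability]\label{thm:mbJ}
In model \eqref{eq:joint}, assume \eqref{eq:mom} and Case (i) or (ii) of Theorem \ref{thm:mb}. Then, with probability at least $1-C/n$,
\[
\sup_{R\in\calR}|\Prob_{|\bX}(\sqrt n\bS^{MB}\in R)-\gamma_\Sigma(R)|\le Cn^{-(\zeta-1/\nu)/4},
\]
where $C$ depends only on $\nu$, $\underline\sigma$, $K$ and $C_1$.
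\end{theorem}

Theorem \ref{thm:cltJ} is Theorem 3 of CKS. Theorem \ref{thm:mbJ} implies their Theorem 4, by Remark \ref{rem:cks} with $\overline N=n$.

\section{Summary}\label{sec:sum}

The CLT and the bootstrap for both kinds of exchangeable array follow from one martingale inequality and one count: two given units appear together in at most a fraction $K^2/n^2$ of the cells. CKS also obtain sharp rates for the individual Hoeffding components of higher order. We have not reproved those rates, because the four theorems do not need them.

\appendix
\section*{Appendix}

\section{Maximal inequalities for exchangeable arrays}\label{app:max}

This appendix and the next treat both models at once.

\begin{proof}[Proof of Lemma \ref{lem:dec}]
The operator $\E_A$ integrates out the $U_J$ with $J\not\subset A$. By \eqref{eq:local}, $\E_A\bX_\bi$ therefore depends on $A$ only through $A\cap\cell$. It follows that $\Delta_u^A\bX_\bi=\bm0$ unless $u\in\cell\setminus A$. Dropping these zero terms from the telescoping sum $\bS_A-\E_A\bS_A=\sum_{u=1}^m\Delta_u^A\bS_A$ gives \eqref{eq:dec1}.

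For $A=\varnothing$, this reads $\bS=\sum_v\Delta_v\bS_v$. Since $\bL_v$ is a centered function of $U_v$, we also have $\bL_v=\Delta_v\bL_v$. Subtraction gives \eqref{eq:dec2}.
\end{proof}

\begin{lemma}[Martingale inequality]\label{lem:mart}
Let $s>2$, and let $\bH_1,\dots,\bH_m$ be martingale differences in $\R^p$ with finite $s$-th moments. Then
\[
\Big\|\sum_u\bH_u\Big\|_{(s)}^2\le e^2(s+\log p)\sum_u\ns{\bH_u}^2 .
\]
\end{lemma}

\begin{proof}
Let $r=s+\log p$ and $\phi(x)=\|x\|_r^s=(\sum_j|x^j|^r)^{s/r}$. Since $r>s>2$, the function $\phi$ is $C^2$, with vanishing first and second derivatives at the origin. For $x\ne0$, concavity of $t\mapsto t^{s/r}$ and H\"older's inequality give
\[
h^T\nabla^2\phi(x)h\le s(r-1)\|x\|_r^{s-r}\sum_j|x^j|^{r-2}|h^j|^2\le sr\|x\|_r^{s-2}\|h\|_r^2 .
\]
Fix $u$ and $\epsilon>0$, and put
\[
\bM=\bH_1+\dots+\bH_{u-1},\qquad b=(\E\phi(\bH_u))^{2/s},\qquad g(t)=\epsilon+\E\phi(\bM+t\bH_u).
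\]
The moment assumption allows us to differentiate twice under the expectation. The martingale property gives $g'(0)=0$, and H\"older's inequality gives $g''\le srb\,g^{1-2/s}$. By concavity of $t\mapsto t^{2/s}$,
\[
(g^{2/s})''\le(2/s)g^{2/s-1}g''\le2rb,\qquad\text{so}\qquad g(1)^{2/s}\le g(0)^{2/s}+rb .
\]
Letting $\epsilon\to0$ and summing over $u$ yields $(\E\phi(\sum_u\bH_u))^{2/s}\le r\sum_u(\E\phi(\bH_u))^{2/s}$. It remains to note that $\|x\|_\infty\le\|x\|_r\le p^{1/r}\|x\|_\infty\le e\|x\|_\infty$.
\end{proof}

\begin{proposition}[Maximal inequalities]\label{prop:max}
Let $s>2$ and $\lambda=2e\sqrt{s+\log p}$, and suppose that $\ns{\bX_\bi}\le B$. In both models,
\[
\ns{\bS}\le\frac{\lambda KB}{\sqrt n},\qquad
\Big(\sum_v\ns{\bS_v-\bL_v}^2\Big)^{1/2}\le\frac{\lambda K^2B}{n},\qquad
\ns{\bS-\bL}\le\frac{\lambda^2K^2B}{n}.
\]
\end{proposition}

\begin{proof}
In the separate model, $d_v\le1/n$ and $d_{uv}\le1/n^2$ for $u\ne v$. In the joint model, $d_v=K/n$ and $d_{uv}=\frac{K(K-1)}{n(n-1)}\le K^2/n^2$. Every cell contains $K$ units, so $\sum_vd_v=K$ and $\sum_v\sum_{u\ne v}d_{uv}=K(K-1)$. Hence
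\begin{equation}\label{eq:count}
\sum_vd_v^2\le\frac{K^2}{n},\qquad \sum_v\sum_{u\ne v}d_{uv}^2\le\frac{K^4}{n^2}.
\end{equation}

For a fixed $A$ and any vectors $\bZ_u$ with finite $s$-th moments, the $\Delta_u^A\bZ_u$ are martingale differences. Jensen's inequality gives $\ns{\Delta_u^A\bZ_u}\le2\ns{\bZ_u}$. By Lemma \ref{lem:mart},
\[
\Big\|\sum_u\Delta_u^A\bZ_u\Big\|_{(s)}^2\le\lambda^2\sum_u\ns{\bZ_u}^2 .
\]
Apply this to \eqref{eq:dec1} with $A=\varnothing$, to \eqref{eq:dec1} with $A=\{v\}$, and to \eqref{eq:dec2}. Since $\ns{\bS_A}\le Bd_A$ for every $A$ by the triangle inequality, we obtain
\[
\ns{\bS}^2\le\lambda^2B^2\sum_vd_v^2,\qquad
\ns{\bS_v-\bL_v}^2\le\lambda^2B^2\sum_{u\ne v}d_{uv}^2,\qquad
\ns{\bS-\bL}^2\le\lambda^2\sum_v\ns{\bS_v-\bL_v}^2 .
\]
The three claims now follow from \eqref{eq:count}.
\end{proof}

\section{Proofs for Sections \ref{sec:sep} and \ref{sec:joint}}\label{app:proofs}

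In the separate model the units form $K$ groups, of sizes $N_1,\dots,N_K$. In the joint model they form one group, of size $N_1=n$. Let $n_v\ge n$ be the size of the group of $v$. In both models,
\begin{equation}\label{eq:groups}
\bL_v=\frac{\bW_v}{n_v},\qquad \Sigma=n\sum_v\E[\bL_v\bL_v^T],\qquad \sum_vn_v^{-a}\le Kn^{1-a}\quad(a\ge1).
\end{equation}
There are at most $K$ groups and one has size $n$, so $\underline\sigma^2\le\Sigma_{jj}\le K\overline\sigma^2$. The $\bW_v$ are independent and centered, and they are identically distributed within each group. Each is a sum of at most $K$ conditional expectations of entries, so Jensen's inequality gives
\begin{equation}\label{eq:W}
\ns{\bW_v}\le K\ns{\bX_\bi},\qquad \|W_v^j\|_{\psi_1}\le K\|X_\bi^j\|_{\psi_1}.
\end{equation}
Under \eqref{eq:exp}, the union bound gives $\Prob(\|\bX_\bi\|_\infty>D(t+\log p))\le2e^{-t}$. Integrating, we get
\begin{equation}\label{eq:B}
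\ns{\bX_\bi}\le C_sD\log p\qquad\text{under \eqref{eq:exp}},
\end{equation}
where $C_s\ge2$ depends only on $s$.

In each proof below, $\lesssim$ hides a constant with the dependence allowed in the theorem.

\subsection{Proof of Theorems \ref{thm:clt} and \ref{thm:cltJ}}

Let $\bY\sim\gamma_\Sigma$. We may assume that $\delta(n)\le1$.

\underline{Step 1}. We first treat the projection. It can be written as $\sqrt n\bL=\sum_k\sqrt{n/N_k}\,\bm T_k$, where $\bm T_k$ is $N_k^{-1/2}$ times the sum of the $\bW_v$ over the $k$-th group. The $\bm T_k$ are independent. Because $\calR$ is invariant under dilations and translations, $\rho$ is unchanged by a common dilation of its arguments and does not increase when an independent vector is added to both. We may therefore replace the $\bm T_k$ by Gaussian vectors one at a time. By \eqref{eq:W}, Lemma \ref{lem:cck} applies to each group with $KD$ in place of $D$, and we obtain
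\[
\rho(\sqrt n\bL,\bY)\lesssim\sum_k\delta(N_k)\lesssim\delta(n).
\]
For the last inequality, put $x=N_k/n\ge1$. Then $\log(pN_k)\le(1+2\log x)\log(pn)$, and $(1+2\log x)^7\lesssim x^{1/2}$, while both exponents $1$ and $1-2/q$ in the denominators of $\delta$ exceed $1/2$.

\underline{Step 2}. Under either moment condition, $\|\bX_\bi\|_{(3)}\lesssim D\log p$. Proposition \ref{prop:max} with $s=3$ and Markov's inequality give, for $t>0$,
\[
\Prob(\sqrt n\|\bS-\bL\|_\infty>t)\lesssim\frac{D\log^2p}{t\sqrt n}.
\]
Let $R^{t}$ and $R^{-t}$ be the enlarged and shrunken rectangles of Lemma \ref{lem:gauss}. Outside the event just displayed, $\sqrt n\bL\in R^{-t}$ implies $\sqrt n\bS\in R$, which implies $\sqrt n\bL\in R^{t}$. Step 1 and Lemma \ref{lem:gauss}(a) then yield
\[
\rho(\sqrt n\bS,\bY)\lesssim\delta(n)+t\sqrt{\log p}+\frac{D\log^2p}{t\sqrt n}.
\]
For $t=(D^2\log^3p/n)^{1/4}$, each of the last two terms equals $(D^2\log^5p/n)^{1/4}\lesssim\delta(n)^{3/2}\le\delta(n)$. \qed

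\subsection{Proof of Theorems \ref{thm:mb} and \ref{thm:mbJ}}

In Case (i), take $s=5\nu$ and $B=C_sD\log p$. In Case (ii), take $s=q$ and $B=D$. In both cases $s>4$, $B\ge D$ and $\ns{\bX_\bi}\le B$. Define
\[
\bZ_v=\sqrt n\bL_v,\qquad \hat{\bZ}_v=\sqrt n(\bS_v-d_v\bS),\qquad \hat\Sigma=\sum_v\hat{\bZ}_v\hat{\bZ}_v^T .
\]
Given the data, $\sqrt n\bS^{MB}$ has law $N(\bm0,\hat\Sigma)$. By Lemma \ref{lem:gauss}(b), it is enough to show that
\begin{equation}\label{eq:goal}
\|\hat\Sigma-\Sigma\|_\infty\log^2p\lesssim n^{-(\zeta-1/\nu)/2}
\end{equation}
outside an event of probability $\lesssim1/n$. Put
\[
\eta_1=\Big(\sum_v\|\hat{\bZ}_v-\bZ_v\|_\infty^2\Big)^{1/2},\qquad \eta_2=\Big\|\sum_v\bZ_v\bZ_v^T-\Sigma\Big\|_\infty .
\]
Since $\sum_v|Z_v^j|^2\le K\overline\sigma^2+\eta_2$ for each $j$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\|\hat\Sigma-\Sigma\|_\infty\le\eta_2+\eta_1^2+2\eta_1(K\overline\sigma^2+\eta_2)^{1/2}\lesssim\overline\sigma\eta_1+\eta_1^2+\eta_2 .
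\end{equation}

\underline{Step 1}. By the triangle inequality in $L^{s/2}$, Proposition \ref{prop:max} and \eqref{eq:count},
\[
(\E\eta_1^s)^{2/s}\le2n\sum_v\ns{\bS_v-\bL_v}^2+2n\ns{\bS}^2\sum_vd_v^2\lesssim\frac{B^2\log p}{n}.
\]
By Markov's inequality, with probability at least $1-1/n$,
\begin{equation}\label{eq:eta1}
\eta_1\lesssim n^{1/s}B\sqrt{\frac{\log p}{n}}.
\end{equation}

\underline{Step 2}. The quantity $\eta_2$ involves only independent vectors, which we truncate at $\tau=Bn^{2/s-1/2}$. By \eqref{eq:groups}, \eqref{eq:W} and \eqref{eq:mom}, for all $j$ and $\ell$,
\[
\sum_v\E\|\bZ_v\|_\infty^s\lesssim B^sn^{1-s/2}=\frac{\tau^s}{n},\qquad \sum_v\E|Z_v^jZ_v^\ell|^2\le\frac{KD^2}{n}.
\]
Let $\tilde{\bZ}_v=\bZ_v1\{\|\bZ_v\|_\infty\le\tau\}$. The first bound shows that $\tilde{\bZ}_v=\bZ_v$ for all $v$, outside an event of probability $\lesssim1/n$. It also gives
\[
\Big\|\sum_v\E[\tilde{\bZ}_v\tilde{\bZ}_v^T]-\Sigma\Big\|_\infty\le\tau^{2-s}\sum_v\E\|\bZ_v\|_\infty^s\lesssim\frac{\tau^2}{n}.
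\]
Apply Lemma \ref{lem:bern} to each of the $p^2$ sums $\sum_v\tilde Z_v^j\tilde Z_v^\ell$, with $b=\tau^2$, $w=KD^2/n$ and $x=\log(p^2n)$. By the union bound, outside an event of probability $\lesssim1/n$,
\begin{equation}\label{eq:eta2}
\eta_2\lesssim D\sqrt{\frac{\log(pn)}{n}}+\frac{B^2\log(pn)}{n^{1-4/s}}.
\end{equation}

\underline{Step 3}. Insert \eqref{eq:eta1} and \eqref{eq:eta2} into \eqref{eq:cs}. Using $\log(pn)\lesssim n^{1/s}\log p$, $D\le B$ and $\overline\sigma\ge\underline\sigma$, we get
\[
\|\hat\Sigma-\Sigma\|_\infty\log^2p\lesssim n^{1/s}\bigg\{\Big(\frac{\overline\sigma^2B^2\log^5p}{n}\Big)^{1/2}+\frac{B^2\log^3p}{n^{1-4/s}}\bigg\}.
\]
In Case (ii), the expression in braces is $\lesssim n^{-\zeta/2}$ by assumption, and $1/s=1/(2\nu)$. This is \eqref{eq:goal}.

In Case (i), we have $B^2\log^3p/n\lesssim\overline\sigma^2B^2\log^5p/n\lesssim n^{-\zeta}$. The right side is therefore
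\[
\lesssim n^{1/(5\nu)-\zeta/2}+n^{1/\nu-\zeta}\le2n^{-(\zeta-1/\nu)/2},
\]
because $\zeta>1/\nu$. This is again \eqref{eq:goal}. \qed

\section{Technical tools}\label{app:tools}

\begin{lemma}[CLT for independent vectors]\label{lem:cck}
Let $\bW_1,\dots,\bW_N$ be i.i.d.\ centered vectors in $\R^p$ that satisfy \eqref{eq:mom}, and suppose that \eqref{eq:exp} or \eqref{eq:poly} holds with $\bW_1$ in place of $\bX_\bi$. If $\bY\sim N(\bm0,\E[\bW_1\bW_1^T])$, then
\[
\rho\Big(N^{-1/2}\sum_{v=1}^N\bW_v,\bY\Big)\le C\delta(N),
\]
where $C$ depends only on $\underline\sigma$ and, under \eqref{eq:poly}, on $q$.
\end{lemma}

\begin{proof}
See \citet[Proposition 2.1]{CCK17}, where $p\ge3$ and $N\ge4$. For $p=2$, repeat a coordinate. For $N\le3$, the bound is trivial once $C$ is large.
\end{proof}

\begin{lemma}[Gaussian anti-concentration and comparison]\label{lem:gauss}
Let $\bY\sim N(\bm0,\Sigma)$ in $\R^p$, with $\min_j\Sigma_{jj}\ge\underline\sigma^2$. For $R=\prod_j[a_j,b_j]$ and $t\in\R$, let $R^t=\{y:a_j-t\le y^j\le b_j+t\text{ for all }j\}$, which may be empty. There is a constant $C$, depending only on $\underline\sigma$, such that
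\begin{enumerate}
\item[(a)] $\Prob(\bY\in R^t)-\Prob(\bY\in R^{-t})\le Ct\sqrt{\log p}$ for all $R\in\calR$ and $t>0$;
\item[(b)] $\rho(\bY,\bY')\le C(\|\Sigma-\Sigma'\|_\infty\log^2p)^{1/2}$ whenever $\bY'\sim N(\bm0,\Sigma')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Nazarov's inequality \citep[Lemma A.1]{CCK17} applied to $(\bY,-\bY)$. Part (b) is the Gaussian comparison inequality of \citet{CCKK}, which is Corollary 5.1 in the 2019 arXiv version.
\end{proof}

\begin{lemma}[Bernstein's inequality]\label{lem:bern}
Let $Q_v$ be finitely many independent real random variables with $|Q_v|\le b$ and $\sum_v\E Q_v^2\le w$. For every $x>0$,
\[
\Prob\Big(\Big|\sum_v(Q_v-\E Q_v)\Big|>\sqrt{2wx}+bx\Big)\le2e^{-x}.
\]
\end{lemma}

\begin{proof}
See \citet[Theorem 2.10]{BLM}.
\end{proof}

\end{document}
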